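# EXACT COPOSITIVE FORMULATIONS FOR MIXED-INTEGER SUMS OF QUADRATIC RATIOS WITH FIBREWISE PROPORTIONAL DENOMINATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a sum of $p$ ratios of quadratic functions over the mixed-integer points of a polytope, with $d$ variables after binary expansion and addition of slacks. Amaral and Bomze gave an exact copositive formulation for one ratio whose denominator is positive on the whole polytope. We show that it suffices for the denominator to have no zero on the feasible set, using matrices of order $5d+7$. For any number of ratios with such denominators, order $O(pd^2)$ suffices if the denominators become proportional once the integer variables are fixed. Both formulations have zero duality gap and an optimal solution of rank one.

For positive denominators we prove a converse, covering all exact formulations with attained optimum in which the numerators enter only the objective, and do so linearly. If proportionality fails, then appending $\ell$ binary and $O(\ell)$ auxiliary variables forces order at least $2^{(\ell+1)/2}-1$. This is sharp up to a constant factor when fixing the integer variables leaves at most one degree of freedom.

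**Key words:** *copositive optimization, sum-of-ratios problems, mixed-integer optimization, extension complexity*

**Mathematics Subject Classification:** *90C32, 90C11, 90C20, 90C25*

---

## 1 Introduction

### 1.1 A short motivation

Let $S\subset\mathbb R^d$ consist of the mixed-integer points of a polytope, and let $f_k,g_k$ be polynomials of degree at most two. We study the *mixed-integer sum of quadratic ratios*

$$\tau^*(f):=\min\Big\{\varphi_f(v):=\sum_{k=1}^p\frac{f_k(v)}{g_k(v)}\ :\ v\in S\Big\}.\tag{1.1}$$

No convexity is assumed. Such sums occur in clustering, where each class contributes a density. They also occur in joint replenishment, where item $k$ has a cycle time $T_k=n_kT$ with integer $n_k$ and incurs a cost $(a_k+b_kT_k^2)/T_k$. In both examples the denominators differ, but they become proportional as soon as the integer variables are fixed. We call such denominators *fibrewise proportional*.

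Burer [5] showed that mixed-binary quadratic problems are linear problems over the completely positive cone. Amaral, Bomze and Júdice [3] treated one quadratic ratio in continuous variables. The main theorem of Amaral and Bomze [1, Theorem 2.5] covers (1.1) for $p=1$, provided that the denominator is positive on the continuous relaxation of $S$. It gives exactness, zero duality gap and an optimal solution of rank one.

He, Liu and Tawarmalani [12] obtain the primal formulation for one positive denominator from a general projective argument. For sums of affine ratios in binary variables they give a finitely convergent hierarchy. Copositive relaxations of min-max ratio problems appear in [2], duality in the non-fractional case is analysed in [6], and [16] is a recent algorithm for one mixed-integer ratio. If the denominators involve only binary variables, one can combine [5] with the linearizations of Li [15] and Wu [19]. We know of no earlier exact formulation of polynomial order over the standard completely positive cone for general denominators of varying sign, or for general fibrewise proportional denominators.

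We prove the following.

- For $p=1$, the conclusions of [1, Theorem 2.5] hold for a formulation of order $5d+7$ as soon as the objective is defined on $S$. The denominator may take both signs (Theorem 2.3).
- For every $p$, they hold with order $O(pd^2)$ if the denominators have no zero on $S$ and are fibrewise proportional. Neither the signs nor the proportionality factors need to be known (Theorem 2.4).
- For positive denominators, fibrewise proportionality is also necessary if the order is to remain polynomial when further integer variables are appended (Theorem 3.2 and Corollary 3.4). This concerns formulations with attained optimum in which, as in [1, 5], the numerators enter only the objective, and do so linearly.

The lower bound behind the last statement is exponential and needs no complexity assumption. It applies already to the denominators $1$ and $1+t$, with one continuous degree of freedom $t$. By contrast, all 0/1 polytopes whose vertices are recognized by circuits of polynomial size have completely positive formulations of polynomial order [9].

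### 1.2 Notation and preliminaries

We write $[a:b]=\{a,\dots,b\}$. The all-ones vector is $e$ and the unit vectors are $e_i$. Coordinates in $\mathbb R^{d+1}$ are numbered from $0$. For a matrix $C$, put $\ker_+C=\{v\ge0:Cv=0\}$.

The space $\mathcal M_N$ of symmetric matrices of order $N$ has the inner product $A\bullet Y=\operatorname{trace}(AY)$. It contains the mutually dual closed cones

$$\mathcal C_N=\{M:u^\top Mu\ge0\text{ for all }u\ge0\},\qquad \mathcal C_N^*=\Big\{\sum_k u_ku_k^\top:u_k\ge0\Big\}$$

of *copositive* and *completely positive* matrices. By Carathéodory's theorem, $N(N+1)/2$ terms suffice in the sum.

We use three classical facts.

**(F1)** For a fixed solvable system of linear equations and inequalities, the distance of any point from the solution set is at most a constant times the norm of its constraint violations [13].

**(F2)** A semialgebraic subset of $\mathbb R\times\mathbb R^n$ which projects onto an interval contains the graph of a semialgebraic map on that interval. Outside a finite set, this map is real analytic, and each coordinate is locally either identically zero or nowhere zero [4].

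**(F3)** A vector $(m_0,\dots,m_{2p})$ consists of the moments of a nonnegative measure on $[0,1]$ if and only if both $(m_{i+j})_{i,j=0}^{p}$ and $(m_{i+j+1}-m_{i+j+2})_{i,j=0}^{p-1}$ are positive-semidefinite [18, Chapter 10].

## 2 Copositive Formulation of Mixed-Integer Sums of Quadratic Ratios

As in [1], bounded integer variables are replaced by their binary digits. Every binary variable $v_i$, $i\in\mathcal B$, receives a slack $v_{i'}$, and $v_i+v_{i'}=1$ is included among the constraints. This secures Burer's key condition. With $d$ counting all variables, we have

$$S=\{v\in\mathbb R^d_+:Cv=c,\ v_i\in\{0,1\}\text{ for all }i\in\mathcal B\}.$$

The data are arbitrary real numbers. Throughout the paper we assume

$$S\neq\emptyset,\qquad \ker_+C=\{0\},\qquad g_k(v)\ne0\ \text{ for all }v\in S,\ k\in[1:p].\tag{2.1}$$

A *fibre* $S_z$ is a nonempty subset of $S$ obtained by fixing the binary variables to $z$. Fibres are polytopes, so each $g_k$ has constant sign on each fibre. The denominators are *fibrewise proportional* if

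$$\text{for every fibre }S_z\text{ and every }k,\quad g_k/g_1\text{ is constant on }S_z.\tag{2.2}$$

This condition is void for $p=1$.

Choose $A_k,B_k\in\mathcal M_{d+1}$ such that $f_k(v)=w^\top A_kw$ and $g_k(v)=w^\top B_kw$ for $w=(1,v)$. Put $D=[-c\,|\,C]$ and $K=\ker_+D$, and let the columns of $V$ span $\ker D$. By (2.1), every nonzero $w\in K$ has $w_0>0$.

Let $K_z$ be the cone generated by $\{1\}\times S_z$. It is obtained from $K$ by setting certain coordinates to zero. Hence a sum of vectors of $K$ lies in $K_z$ only if every summand does. A vector $w\in K$ lies in some $K_z$ if and only if $w_iw_{i'}=0$ for all $i\in\mathcal B$.

The formulation of [1] breaks down when the denominator takes both signs. Take one binary variable $v$, with $f=1$ and $g=2v-1$, so that $\tau^*=-1$. That formulation gives the two feasible points weights $\alpha,\beta\geq 0$ with $\beta-\alpha=1$ and minimizes $\alpha+\beta$. Its value is $+1$, which is not even a lower bound.

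We therefore attach rescaled copies of $w$ to each feasible point. Consider a cone given by linear and complementarity conditions,

$$\mathcal Z=\{u\in\mathbb R^N_+:Eu=0,\ u_iu_j=0\text{ for all }(i,j)\in\mathcal E\},$$

together with a linear map $Tu=(w,y_1,\dots,y_p)$ whose components lie in $\mathbb R^{d+1}$. We call $(\mathcal Z,T)$ a *scaling system* if there are constants $0<\kappa_1\le\kappa_2$ with the following properties.

**(S1)** For every $u\in\mathcal Z$, either $Tu=0$, or there are $v\in S$ and $\kappa\in[\kappa_1,\kappa_2]$ such that $w=w_0(1,v)$, $w_0>0$ and $y_k=\kappa w/g_k(v)$ for all $k$.

**(S2)** Every $v\in S$ arises in this way.

Define $F,G,P\in\mathcal M_N$ by

$$u^\top Fu=\sum_kw^\top A_ky_k,\qquad u^\top Gu=w^\top B_1y_1,\qquad u^\top Pu=\|Eu\|^2+\sum_{(i,j)\in\mathcal E}u_iu_j .$$

They give the primal-dual pair

$$\tau^*_{\rm cop}=\inf\{F\bullet Y:\ G\bullet Y=1,\ P\bullet Y=0,\ Y\in\mathcal C_N^*\},\tag{2.3}$$

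$$\tau^*_{\rm dual}=\sup\{\lambda:\ F-\lambda G+\mu P\in\mathcal C_N,\ \lambda,\mu\in\mathbb R\}.\tag{2.4}$$

The primal half of the next proof is the decomposition argument of [5, 1]. Collecting all constraints in one copositive matrix follows [14].

**Proposition 2.1.** *For every scaling system and all numerators,*

$$\tau^*_{\rm dual}=\tau^*_{\rm cop}=\tau^*(f),$$

*and (2.3) has an optimal solution of rank one. In any decomposition of an optimal solution into terms $uu^\top$ with $u\ge0$, some term has $w\ne0$. Every such term gives an optimal solution $v$ of (1.1) through $w=w_0(1,v)$.*

*Proof.* The matrix $P$ is copositive, and its zeros in $\mathbb R^N_+$ form $\mathcal Z$. For $u\in\mathcal Z$ with $Tu\ne0$, (S1) gives

$$u^\top Gu=\kappa w_0^2>0,\qquad u^\top Fu=\kappa w_0^2\,\varphi_f(v).\tag{2.5}$$

If $Tu=0$, both forms vanish.

Let $Y=\sum_ju_ju_j^\top$ be feasible, with $u_j\ge0$. Then all $u_j$ lie in $\mathcal Z$. By (2.5), $F\bullet Y$ is a convex combination, with positive weights, of the values $\varphi_f(v_j)$ of the terms with $Tu_j\neq0$. So $F\bullet Y\ge\tau^*(f)$, with equality exactly if all these $v_j$ are optimal. Conversely, apply (S2) to an optimal $v$ and scale $u$ so that $u^\top Gu=1$. Then $uu^\top$ is feasible with value $\tau^*(f)$.

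By weak duality, it remains to show that every $\lambda<\tau^*(f)$ is feasible in (2.4) for some $\mu$. Put $Q=F-\lambda G$. By (S1), (2.5) and compactness of $S$, there is $c_1>0$ such that

$$\bar u^\top Q\bar u\ge c_1\|T\bar u\|^2\quad\text{for all }\bar u\in\mathcal Z.$$

Given $u\ge0$, put $\delta=(u^\top Pu)^{1/2}$ and $J=\{i:u_i\le\delta\}$. Every pair in $\mathcal E$ meets $J$, so the nonempty polyhedron $\{\bar u\ge0:E\bar u=0,\ \bar u_J=0\}$ lies in $\mathcal Z$. The point $u$ violates each of its constraints by at most $\delta$. There are only finitely many sets $J$. Hence (F1) gives $\bar u\in\mathcal Z$ with $\|u-\bar u\|\le c_2\delta$, where $c_2$ does not depend on $u$.

Since $u^\top Qu$ is a quadratic form in $Tu$, there is a constant $c_3$ such that

$$u^\top Qu\ge c_1\|T\bar u\|^2-2c_3\|T\bar u\|\,\delta-c_3\delta^2\ge-\big(c_3^2/c_1+c_3\big)\,u^\top Pu .$$

So $\mu=c_3^2/c_1+c_3$ makes $Q+\mu P$ copositive. □

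**Remark 1.** If $p=1$ and $g_1>0$ on $S$, we may take $u=w=y_1$ and $\mathcal Z=\bigcup_zK_z$. This recovers the known case with order $d+1$.

In general, the scaling system has to find the signs and relative sizes of the denominators on each fibre by linear means. It does so at a stationary point, where a quadratic function equals a linear expression in the multipliers. This observation is classical in quadratic optimization [10]. Consider the conditions

$$V^\top(B_1s-\theta e_0-r)=0,\qquad s_jr_j=0\ \text{ for all }j\in[0:d].\tag{2.6}$$

**Lemma 2.2.** *Suppose that (2.1) and (2.2) hold, and let $\hat v\in S_z$.*

*(a) Let $s=s_0(1,\hat v)$ with $s_0>0$ satisfy (2.6). Then $\theta=s_0g_1(\hat v)$. Moreover, every $a\in K$ whose support is contained in that of $s$ satisfies*

$$s^\top B_ka=s_0a_0\,g_k(\hat v)\quad\text{for all }k.$$

*(b) Let $\hat v$ be a vertex of $S_z$ and $x=(1,\hat v)$. For every $h$ with $x^\top h=0$ there is $r$ such that $V^\top(h-r)=0$ and $x_jr_j=0$ for all $j$.*

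*Proof.* (a) We have $a\in\ker D$ and $a^\top r=0$, so (2.6) gives $s^\top B_1a=\theta a_0$. The choice $a=s$ gives $\theta=s_0g_1(\hat v)$, which settles $k=1$.

Put $\rho=g_k(\hat v)/g_1(\hat v)$. By (2.2), the quadratic form of $B_k-\rho B_1$ vanishes on $K_z$. This cone contains $s$, $a$ and $s+a$. Polarization gives $s^\top B_ka=\rho\,s^\top B_1a$, as required.

(b) Let $J$ be the support of $x$. If $a\in\ker D$ is supported in $J$, then $x\pm\eta a\in K_z$ for small $\eta>0$. As $x$ spans an extreme ray of $K_z$, we get $a\in\mathbb Rx$. Taking orthogonal complements yields $x^\perp=(\ker D)^\perp+\{r:r_J=0\}$. □

We first treat one ratio with a denominator of arbitrary sign.

**Theorem 2.3.** *Let $p=1$ and suppose that (2.1) holds. Then there is an explicit scaling system with $N=5d+7$. Thus (2.3) and (2.4) both have the value $\tau^*(f)$, and (2.3) has a rank-one optimal solution which encodes an optimal solution of (1.1).*

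*Proof.* The nonnegative variables are $w^+,w^-,s,r^+,r^-\in\mathbb R^{d+1}$ and $\theta^+,\theta^-\in\mathbb R$. Put

$$w=w^++w^-,\qquad y_1=w^+-w^-,\qquad r=r^+-r^-,\qquad\theta=\theta^+-\theta^-.$$

Define $\mathcal Z$ by

$$\begin{gathered}
Dw^+=Dw^-=Ds=0,\qquad s_0=w_0,\qquad V^\top(B_1s-\theta e_0-r)=0,\\
s^\top(r^++r^-)=0,\qquad\theta^+w_0^-=\theta^-w_0^+=0,\qquad (w+s)_i(w+s)_{i'}=0\quad(i\in\mathcal B).
\end{gathered}$$

Each condition in the second line says that a sum of products of nonnegative variables vanishes, so $\mathcal Z$ has the required form.

Let $u\in\mathcal Z$. If $w=0$, then $y_1=0$. Otherwise $w+s$ lies in some $K_z$, so $w=w_0(1,v)$ and $s=w_0(1,\hat v)$ with $v,\hat v\in S_z$. By Lemma 2.2(a), $\theta$ has the sign of $g_1(\hat v)$, which is the sign of $g_1(v)$.

If this sign is positive, then $\theta^+>0$, so $w_0^-=0$ and hence $w^-=0$. If it is negative, then $w^+=0$ in the same way. In both cases $y_1=|g_1(v)|\,w/g_1(v)$. Since $S$ is compact, (S1) follows.

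For (S2), let $v\in S_z$ and choose a vertex $\hat v$ of $S_z$. Put $s=(1,\hat v)$ and $\theta=g_1(\hat v)$. According to the sign of $\theta$, let one of $w^\pm$ equal $(1,v)$ and the other equal zero. Lemma 2.2(b), applied to $h=B_1s-\theta e_0$, supplies $r$. Splitting $r$ and $\theta$ into positive and negative parts gives a point of $\mathcal Z$. □

For several ratios we must divide $w$ by the values of the denominators. This takes one linear system for each denominator and each coordinate of $w$.

**Theorem 2.4.** *Suppose that (2.1) and (2.2) hold. Then there is an explicit scaling system with*

$$N=4p(d+1)^2+4d+6 .$$

*Thus, for all quadratic numerators, $\tau^*_{\rm dual}=\tau^*_{\rm cop}=\tau^*(f)$, and (2.3) has a rank-one optimal solution which encodes an optimal solution of (1.1).*

*Proof.* The nonnegative variables are vectors $w,x,r^+,r^-\in\mathbb R^{d+1}$, scalars $\theta^+,\theta^-$, and square matrices $X_k^+,X_k^-,R_k^+,R_k^-$ of order $d+1$ for $k\in[1:p]$. Let $r,\theta,X_k,R_k$ denote the corresponding differences, and put

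$$s=x+\sum_k(X_k^++X_k^-)e,\qquad y_k=X_k^\top e_0 .$$

Define $\mathcal Z$ by

$$Dw=Dx=0,\qquad DX_k^\pm=0,\qquad x_0=w_0,\tag{2.7}$$

$$V^\top(B_1s-\theta e_0-r)=0,\qquad V^\top(B_kX_k-e_0w^\top-R_k)=0,\tag{2.8}$$

$$s^\top\Big(r^++r^-+\sum_k(R_k^++R_k^-)e\Big)=0,\qquad(w+s)_i(w+s)_{i'}=0,\tag{2.9}$$

for all $k\in[1:p]$ and $i\in\mathcal B$.

Let $u\in\mathcal Z$. If $s=0$, then $x$ and all $X_k^\pm$ vanish. Hence $w_0=0$ and $Tu=0$.

If $s\neq 0$, then $w+s$ lies in some $K_z$. So $w\in K_z$ and $s=s_0(1,\hat v)$ with $\hat v\in S_z$. As $s\in\ker D$ and $s^\top R_k=0$, the second equation in (2.8) gives

$$s^\top B_kX_k=s_0w^\top.$$

On the other hand, (2.6) holds, and the columns of $X_k^\pm$ lie in $K$ with supports contained in that of $s$. Applying Lemma 2.2(a) to each column gives

$$s^\top B_kX_k=s_0\,g_k(\hat v)\,y_k^\top .$$

Therefore $y_k=w/g_k(\hat v)$. If $w=0$, then $Tu=0$. Otherwise $w=w_0(1,v)$ with $v\in S_z$, and by (2.2) the number $\kappa=g_k(v)/g_k(\hat v)$ does not depend on $k$. It is positive and lies between $\min_S|g_1|/\max_S|g_1|$ and the reciprocal of that number. This proves (S1).

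For (S2), let $v\in S_z$, choose a vertex $\hat v$ of $S_z$, and put

$$w=(1,v),\qquad x=(1,\hat v),\qquad X_k=xw^\top/g_k(\hat v).$$

Let $X_k^\pm$ be the positive and negative parts of $X_k$. Then $s$ is a positive multiple of $x$. Put $\theta=x^\top B_1s$. The vector $B_1s-\theta e_0$ and all columns of $B_kX_k-e_0w^\top$ are orthogonal to $x$. Lemma 2.2(b) supplies $r$ and the columns of $R_k$, all vanishing on the support of $s$. Splitting into positive and negative parts gives a solution of (2.7)–(2.9). □

**Remark 2.** Neither construction needs bounds on the multipliers or on the denominators. For rational data, $F$, $G$ and $P$ can be computed in polynomial time. The matrices $G$ and $P$ do not depend on the numerators, and $F$ depends on them linearly.

## 3 Denominators Which Are Not Fibrewise Proportional

We now ask whether another construction could avoid (2.2). Fix the feasible set and the denominators. A *reformulation of order $N$* consists of an affine subspace $\mathcal A\subseteq\mathcal M_N$ and a linear map $f\mapsto F(f)\in\mathcal M_N$ such that

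$$\tau^*(f)=\min\{F(f)\bullet Y:Y\in\mathcal A\cap\mathcal C_N^*\}\tag{3.1}$$

for all quadratic $f=(f_1,\dots,f_p)$, with the minimum attained. Any number of constraints and any real coefficients are allowed. Nothing is required of the rank of optimal solutions or of the dual. The formulations of [1] and of Section 2 are of this kind.

We append an integer variable $\xi\in[0:U-1]$, where $U=2^\ell$, together with its square $\chi$. Let $X_\ell$ be the set of nonnegative solutions, with $z_j$ binary for $j\in[0:\ell-1]$, of

$$\begin{gathered}
z_j+z_j'=1,\qquad a_j+a_j'=\xi,\qquad a_j\le Uz_j,\qquad a_j'\le Uz_j',\\
\xi=\sum_j2^jz_j,\qquad\chi=\sum_j2^ja_j .
\end{gathered}$$

With slacks there are $6\ell+2$ variables. The constraints force $a_j=z_j\xi$ and hence $\chi=\xi^2$. The set $X_\ell$ has exactly one point $x(\xi)$ for each value of $\xi$.

We consider (1.1) on $S\times X_\ell$. The denominators are unchanged, while the numerators may involve all variables.

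The proof of our lower bound pairs lifted points with dual certificates, as in [11]. It also uses local smoothness of semialgebraic lifts, as Scheiderer [17] and Fawzi [8] do to exclude semidefinite representations. The additional ingredient is the next lemma. It shows that a cubic term forces a linear functional of the certificate to perform a division.

**Lemma 3.1.** *Let $u_1,\dots,u_n$ be real analytic maps from an interval around $0$ to $\mathbb R_+^N$. Assume that each coordinate is either positive at $0$ or identically zero. For $M\in\mathcal M_N$ write*

$$H_M(s,t)=\sum_ku_k(s)^\top Mu_k(t)=\sum_{i,j\ge0}h_{ij}(M)s^it^j .$$

*Let $L>0$, and let $M_\varepsilon\in\mathcal C_N$ satisfy*

$$H_{M_\varepsilon}(t,t)=(Lt-\varepsilon)^2+t^3+O(\varepsilon^3)\quad\text{as }\varepsilon\downarrow0,\tag{3.2}$$

*uniformly for $t$ in a fixed neighbourhood of $0$. Then $h_{20}(M_\varepsilon)/\varepsilon\to-1/(2L)$.*

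*Proof.* By (3.2), not all coordinate functions vanish. Their span therefore has a basis $b=(b_0,\dots,b_q)^\top$ with $b(0)=e_0$. Write $u_k(t)=W_kb(t)$. The first column of $W_k$ is $u_k(0)$, so each row of $W_k$ is zero or begins with a positive entry. Hence there is $\rho>0$ such that $W_ka\ge0$ for all $k$ whenever $\|a-e_0\|\le2\rho$.

Put $\Gamma_\varepsilon=\sum_kW_k^\top M_\varepsilon W_k$. Then $H_{M_\varepsilon}(s,t)=b(s)^\top\Gamma_\varepsilon b(t)$, and the quadratic form of $\Gamma_\varepsilon$ is nonnegative on that ball. Every symmetric $\Gamma$ with the latter property satisfies

$$2\|\Gamma a\|\le\frac{a^\top\Gamma a}{\eta}+\eta\|\Gamma\|\qquad\text{if }\|a-e_0\|\le\rho,\ \ 0<\eta\le\rho.\tag{3.3}$$

Here $\|\Gamma\|$ is the spectral norm. To obtain (3.3) when $\Gamma a\neq0$, evaluate the form at $a-\eta\,\Gamma a/\|\Gamma a\|$.

We claim that $\Gamma_\varepsilon$ stays bounded as $\varepsilon\downarrow0$. Otherwise there is a sequence along which $\|\Gamma_\varepsilon\|\to\infty$ and $\Gamma_\varepsilon/\|\Gamma_\varepsilon\|\to\Gamma\ne0$. The form of $\Gamma$ is nonnegative on the ball, and by (3.2) it vanishes at $b(t)$ for all small $t$. Letting $\eta\downarrow0$ in (3.3) gives $\Gamma b(t)=0$. The $b_i$ are linearly independent analytic functions, so these vectors $b(t)$ span $\mathbb R^{q+1}$. Thus $\Gamma=0$, a contradiction.

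Now put $\omega=\varepsilon/L$. By (3.2), $b(\omega)^\top\Gamma_\varepsilon b(\omega)=O(\varepsilon^3)$. Taking $\eta=\varepsilon^{3/2}$ in (3.3) yields

$$\Gamma_\varepsilon b(\omega)=O(\varepsilon^{3/2}).$$

Write $b(t)=\sum_j\beta_jt^j$, so that $h_{ij}:=h_{ij}(M_\varepsilon)=\beta_i^\top\Gamma_\varepsilon\beta_j$. Multiplying the last estimate by $\beta_2^\top$ and by $\beta_3^\top$, and using boundedness, we obtain

$$h_{20}+\omega h_{21}=O(\varepsilon^{3/2}),\qquad h_{30}=O(\varepsilon).$$

Every limit point $\Gamma$ of $\Gamma_\varepsilon$ satisfies $b(t)^\top\Gamma b(t)=L^2t^2+t^3$. Comparing coefficients of $t^3$ shows that $2h_{30}+2h_{21}\to1$. So $h_{21}\to1/2$, and the assertion follows. □

**Theorem 3.2.** *Suppose that (2.1) holds, that the denominators are positive on $S$, and that (2.2) fails. Then every reformulation for $S\times X_\ell$ has order*

$$N\ge\sqrt{2U}-1=2^{(\ell+1)/2}-1 .$$

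*Proof.* After renumbering, $g_2/g_1$ takes different values at two points of one fibre. Let $\Lambda$ be the line through them. The binary coordinates are constant on $\Lambda$, so $\Lambda\cap S$ is a segment. Parametrize it affinely as $v(t)$, $t\in I$, where $I$ has length one. We extend $t$ to an affine function on $\mathbb R^d$.

*Step 1: lifting points.* Fix $\bar v\in S\times X_\ell$ and let $f^0=(\|\cdot-\bar v\|^2,0,\dots,0)$. Let $Y$ be optimal in (3.1) for $f^0$, so that $F(f^0)\bullet Y=0$. For every $f$ and every $\mu>0$,

$$F(f)\bullet Y=F(f+\mu f^0)\bullet Y\ge\tau^*(f+\mu f^0).$$

By compactness and $g_1>0$, the right side tends to $\varphi_f(\bar v)$ as $\mu\to\infty$. The same argument applies to $-f$. Hence $F(f)\bullet Y=\varphi_f(\bar v)$ for all $f$.

Thus for each $\xi\in[0:U-1]$ and $t\in I$ there are $N(N+1)/2$ vectors $u_{\xi,k}(t)\geq0$ such that

$$Y_\xi(t)=\sum_ku_{\xi,k}(t)u_{\xi,k}(t)^\top\in\mathcal A,\qquad F(f)\bullet Y_\xi(t)=\varphi_f\big(v(t),x(\xi)\big)\ \text{ for all }f.\tag{3.4}$$

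These conditions are semialgebraic, and there are finitely many $\xi$. By (F2), we can choose all $u_{\xi,k}$ analytic near a common interior point of $I$, with each coordinate positive or identically zero there. Shift this point to $t=0$. Then $I\subset[-1,1]$.

*Step 2: test objectives.* Along $\Lambda$, factor $g_1=\gamma_0\gamma_1$ and $g_2=\gamma_0\gamma_2$. Here the polynomials $\gamma_i(t)$ are positive on $I$, and $\gamma_1,\gamma_2$ are coprime. Put $g=\gamma_0\gamma_1\gamma_2$ and $m=\max\{\deg\gamma_1,\deg\gamma_2\}\in\{1,2\}$.

Consider the map $(\alpha,\beta)\mapsto\alpha\gamma_2+\beta\gamma_1$ on pairs of affine functions of $t$. By coprimality its kernel has dimension $2-m$. Its image therefore consists of all polynomials of degree at most $m+1$. Consequently

$$\frac{t^j}{g}=\frac{\alpha_j}{g_1}+\frac{\beta_j}{g_2}\quad\text{on }I,\qquad j\in[0:3],$$

with $\alpha_j,\beta_j$ affine for $j\le2$, and with $\alpha_3=t\alpha_2$, $\beta_3=t\beta_2$.

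For $y\in[1:U]$ and $\varepsilon>0$ define

$$q_0=\varepsilon^2,\qquad q_1=-2\varepsilon(\xi+y),\qquad q_2=\chi+2y\xi+y^2,\qquad q_3=1.$$

Take $f_1=\sum_jq_j\alpha_j$, $f_2=\sum_jq_j\beta_j$ and $f_k=0$ for $k>2$. These numerators are quadratic in $(t,\xi,\chi)$, and

$$\varphi_f\big(v(t),x(\xi)\big)=\frac{\big((\xi+y)t-\varepsilon\big)^2+t^3}{g(t)}.\tag{3.5}$$

This is positive on $I$. For $t\ge0$ that is clear, and for $-1\le t<0$ the square exceeds $t^2\ge|t|^3$.

Add a large multiple of the squared distance from $v$ to $\Lambda$ to $f_1$. By compactness, we obtain numerators $f^{y,\varepsilon}$ which still satisfy (3.5) and have $\tau^*(f^{y,\varepsilon})\ge0$.

*Step 3: approximate certificates.* Write $\mathcal A=\{Y:E_i\bullet Y=b_i\text{ for all }i\}$, and consider the cone

$$\{(Y,\sigma)\in\mathcal C_N^*\times\mathbb R_+:\ E_i\bullet Y=\sigma b_i\text{ for all }i\}.$$

The functional $(Y,\sigma)\mapsto F(f^{y,\varepsilon})\bullet Y$ is nonnegative on it. For $\sigma>0$ this follows from (3.1). For $\sigma=0$ it follows because $Y$ is then a recession direction of the feasible set in (3.1).

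The dual of an intersection of closed convex cones is the closure of the sum of their duals. So $(F(f^{y,\varepsilon}),0)$ lies in the closure of

$$(\mathcal C_N\times\mathbb R_+)+\operatorname{span}\{(E_i,-b_i)\}.$$

The matrices $Y_\xi(t)$ are bounded for $t$ in a fixed small neighbourhood of $0$. Evaluating at $(Y_\xi(t),1)$ and using (3.4) and (3.5), we find $M_{y,\varepsilon}\in\mathcal C_N$ and $\nu_{y,\varepsilon}\ge0$ such that

$$\Big|\,g(t)\big(M_{y,\varepsilon}\bullet Y_\xi(t)+\nu_{y,\varepsilon}\big)-\big((\xi+y)t-\varepsilon\big)^2-t^3\Big|\le\varepsilon^3$$

for all $\xi$ and all $t$ in that neighbourhood.

*Step 4: a rank count.* For each $\xi$ and $y$, apply Lemma 3.1 in order $N+1$ with $L=\xi+y$. Use the maps

$$\sqrt{g(t)}\,\big(u_{\xi,k}(t),0\big)\qquad\text{and}\qquad\sqrt{g(t)}\,(0,1),$$

and the block-diagonal copositive matrices $M_{y,\varepsilon}\oplus\nu_{y,\varepsilon}$. The maps do not depend on $y$ or $\varepsilon$. So the coefficient $h_{20}$ is a linear functional $\psi_\xi$ on $\mathcal M_N\times\mathbb R$ which depends only on $\xi$, and

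$$\lim_{\varepsilon\downarrow0}\ \frac{\psi_\xi(M_{y,\varepsilon},\nu_{y,\varepsilon})}{\varepsilon}=-\frac1{2(\xi+y)} .$$

For each $\varepsilon$, the quotients on the left form a $U\times U$ matrix, indexed by $\xi$ and $y$, of rank at most $N(N+1)/2+1$. The limit obeys the same rank bound. But it is a nonzero multiple of the Hilbert matrix, which is nonsingular. Hence

$$U\le N(N+1)/2+1\le(N+1)^2/2 .\qquad\square$$

**Remark 3.** The numerator in (3.5) is cubic in $(t,\xi,\chi)$. So the same proof, with $g=g_1$, gives the same bound for a single positive denominator and arbitrary cubic numerators, whenever $S$ contains a segment.

The square root in Theorem 3.2 cannot be improved in general. To see this we combine moment representations, which are used for univariate ratios in [12], with a block version of the bipartite construction behind completely positive matrices of large cp-rank [7].

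**Theorem 3.3.** *Suppose that (2.1) holds and that $S$ has $n$ fibres, all of dimension at most one. Then there is a reformulation of order $4(2p+1)\lceil\sqrt n\,\rceil$, whether or not (2.2) holds.*

*Proof.* Parametrize each fibre $S_z$ affinely by $t\in[0,1]$, using a constant map if it is a point. On it, $\varphi_f=\pi_z/\gamma_z$, where $\gamma_z=\pm\prod_kg_k$ is positive on $[0,1]$. Both polynomials have degree at most $2p$, and $\pi_z$ depends linearly on $f$. Then

$$\tau^*(f)=\min\Big\{\sum_z\int\pi_z\,d\mu_z:\ \sum_z\int\gamma_z\,d\mu_z=1\Big\},$$

where the $\mu_z$ are nonnegative measures on $[0,1]$. A point mass attains the minimum. By (F3), this is a linear problem in $n$ positive-semidefinite matrices of order $k=2p+1$, each constrained linearly to consist of the two blocks in (F3). Its constraints do not involve $f$.

Put $r=\lceil\sqrt n\,\rceil$ and $u=(a_1,\dots,a_r,b_1,\dots,b_r)$ with $a_i,b_j\in\mathbb R_+^{2k}$. Define a copositive matrix $P$ of order $4kr$ by

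$$u^\top Pu=\Big\|\sum_ia_i-\sum_jb_j\Big\|^2+\sum_{i\ne j}\big[(e^\top a_i)(e^\top a_j)+(e^\top b_i)(e^\top b_j)\big].$$

A nonzero $u\ge0$ is a zero of this form precisely if exactly one $a_i$ and exactly one $b_j$ are nonzero, and these two are equal.

Let $Y_{ij}$ be the block of $Y$ with the rows of $a_i$ and the columns of $b_j$. As $Y$ ranges over $\{Y\in\mathcal C^*_{4kr}:P\bullet Y=0\}$, the $r^2$ blocks $Y_{ij}$ therefore range independently over $\mathcal C_{2k}^*$. Let $J=[I_k\,|\,-I_k]$. Every vector is a difference of nonnegative vectors, so the matrices $JY_{ij}J^\top$ range independently over all positive-semidefinite matrices of order $k$. Substituting $n$ of them into the moment problem gives the reformulation. □

**Corollary 3.4.** *Fix $S$ and positive denominators satisfying (2.1). The following are equivalent:*

*(a) the denominators are fibrewise proportional on $S$;*

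*(b) the sets $S\times X_\ell$ have reformulations of order $O(\ell^2)$;*

*(c) the sets $S\times X_\ell$ have reformulations of order $o(2^{\ell/2})$.*

*If these conditions fail and all fibres of $S$ have dimension at most one, then the least order is $\Theta(2^{\ell/2})$.*

*Proof.* The fibres of $S\times X_\ell$ are the sets $S_z\times\{x(\xi)\}$. So Theorem 2.4 shows that (a) implies (b). Clearly (b) implies (c), and (c) implies (a) by Theorem 3.2. The last assertion follows from Theorems 3.2 and 3.3. □

For example, consider $[0,1]\times X_\ell$ with continuous variable $t$. The objectives $f_1$ and the objectives $f_2/(1+t)$ each have a reformulation of order $O(\ell)$, by Remark 1. For their sums $f_1+f_2/(1+t)$, the least order lies between $2^{(\ell+1)/2}-1$ and $20\lceil2^{\ell/2}\rceil$.

## 4 Conclusions

On the mixed-integer points of a polytope, one quadratic ratio has an exact copositive formulation of linear order whenever its denominator has no zero on the feasible set. Sums of such ratios have formulations of polynomial order if the denominators are fibrewise proportional. For positive denominators and formulations of the form (3.1), this condition separates polynomial from exponential order in the sense of Corollary 3.4.

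We have kept the boundedness assumption of [1], and we do not claim that the dual optimum is attained. The lower bound does not cover formulations whose constraints depend on the numerators. We do not know whether the quadratic dependence on $d$ in Theorem 2.4 is necessary.
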